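\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{example}{\bf Example}

\begin{document}

\title{Finite Improvement in Two-Resource\\ Spatial Congestion Games by Counting Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Ahmad, Tekin, Liu, Southwell and Huang: a spatial congestion game with two resources, an undirected interference graph and non-increasing user-specific payoffs has the finite improvement property. The original proof analyzes how the updates of each pair of users interleave. A later and shorter method assigns thresholds to the users and builds a potential function from them. We show that neither construction is needed. A user destroys more conflicts on a resource by leaving it than it creates by joining it, so a sequence of improvements cannot return to its starting state. The same count handles symmetric non-negative edge weights. On unweighted graphs it also bounds the number of updates.
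\end{abstract}

\section{Introduction}\label{sec-intro}

In this paper, we revisit the \emph{spatial congestion game} (SCG), proposed by Ahmad, Tekin, Liu, Southwell and Huang \cite{Ahmad} as a model of spectrum sharing. Users occupy the nodes of an interference graph. Each selects a channel, whose value to that user depends on how many of its neighbors make the same selection. The game has the \emph{finite improvement property} (FIP) if selfish updates, made one at a time, must come to an end.

The main theorem of \cite{Ahmad} (Theorem 1 there; see also \cite{Tekin}) establishes the FIP for two channels. Our purpose is to simplify its proof. For \emph{two resources}, \emph{undirected} graphs and \emph{non-increasing} user-specific payoffs, we obtain the following.
\begin{enumerate}
\item The FIP follows from one comparison of payoffs and a count of the edges whose ends both use one fixed resource. No lemma, threshold or potential function is required.
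\item The same proof applies when edges carry symmetric non-negative weights.
\item On an unweighted graph with $N$ users and $M$ edges, the count allows at most $2M+N$ updates. It allows at most $4M+2N$ if users may change their payoff functions while on one designated resource, a setting in which a potential function of the state need not exist.
\end{enumerate}
The first item is our main contribution, and the others are by-products.

Several ingredients come from earlier work. Milchtaich \cite{Milchtaich} proved the two-resource theorem for complete graphs, by comparing the load a user meets on joining a resource with the load at which it would leave. The plan of matching a user's opposite updates and summing around a loop is that of \cite{Ahmad}. The number of edges we count is the quadratic term of the energy of a symmetric threshold network \cite{Hopfield}. Southwell, Huang and Shou \cite{Southwell} used an energy of this type to prove the two-resource theorem on weighted graphs. Potentials of the same kind are standard for anti-coordination games \cite{Arditti,Qiu}, where they already give convergence bounds linear in the number of edges \cite{Qiu}.

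Section \ref{sec-review} reviews the earlier methods and Section \ref{sec-problem} defines the game. The proof is in Section \ref{sec-two}, and the rest of Section \ref{sec-fip} contains the by-products. We compare the proofs in Section \ref{sec-discussion} and conclude in Section \ref{sec-conclusion}.

\section{A Review of Earlier Proofs}\label{sec-review}

This section serves only for comparison. Our proofs do not depend on it.

The proof in \cite{Ahmad} assumes a loop of improvements. For two opposite updates of a user, it sorts the neighbors into four classes and shows that one class, $\mathcal{SS}$, is larger than another, $\mathcal{OO}$ (Lemma 1 there). It then shows that each pair of users contributes equally to these two classes over the whole loop (Lemma 2 there). The second step is the harder one. It rests on a parity analysis of the runs in the pair's update sequence.

The simplest earlier method we know is the potential method \cite{Southwell,Qiu}. Stripped down for the present game, it has three steps.
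\begin{enumerate}
\item From the monotonicity of the payoffs, construct for each user $i$ a threshold $\theta_i$ such that $i$ joins the first resource only when fewer than $\theta_i$ neighbors use it, and leaves only when more than $\theta_i$ do. The choice must accommodate ties and users whose preference never changes.
\item Define a potential: the number of edges with both ends on the first resource, minus the sum of the thresholds of that resource's users.
\item Compute the change in the potential for an update in each direction, and check that it is negative.
\end{enumerate}
The FIP then follows because there are finitely many states.

\section{Problem Formulation}\label{sec-problem}

The users $\mathcal{I}=\{1,\dots,N\}$ are the nodes of a simple undirected graph with $M$ edges, in which user $i$ has $d_i$ neighbors. As in \cite{Ahmad}, the two resources are called colors, red ($r$) and blue ($b$). A \emph{state} gives each user one color. If user $i$ has color $s$ and so do exactly $n$ of its neighbors, its payoff is $g_s^i(n+1)$. The real-valued functions $g_r^i$ and $g_b^i$ are non-increasing and otherwise arbitrary. In particular, ties are allowed.

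A \emph{move} is a change of color by a single user that strictly raises that user's payoff. An \emph{improvement path} is a sequence of successive moves, and the FIP means that no improvement path is infinite. A state from which no move is possible is a pure strategy Nash equilibrium (NE). Under the FIP, every maximal improvement path ends at an NE.

\section{Proof of the Finite Improvement Property}\label{sec-fip}

\subsection{The Finite Improvement Property for Two Colors}\label{sec-two}

\begin{theorem}[Ahmad et al.\ \cite{Ahmad}]\label{thm:main}
In a two-color SCG on an undirected graph with non-increasing user-specific payoffs, all improvement paths are finite.
\end{theorem}

\begin{IEEEproof}
Call an edge \emph{blue} if both of its ends are blue. A user with $k$ blue neighbors creates exactly $k$ blue edges by turning blue, and destroys exactly $k$ by turning red.

If user $i$ strictly prefers blue when it has $k$ blue neighbors, then it also does when it has $\ell\le k$, because
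\[
g_b^i(\ell{+}1)\ge g_b^i(k{+}1)>g_r^i(d_i{-}k{+}1)\ge g_r^i(d_i{-}\ell{+}1).
\]
Therefore:
\begin{quote}
$(\ast)$ \emph{Any move of a user to red destroys more blue edges than any move of that user to blue creates.}
\end{quote}

An infinite improvement path would visit some state twice. Between the two visits each user turns red as often as it turns blue, so by $(\ast)$ more blue edges are destroyed than created. This is impossible, since the state is the same at both visits.
\end{IEEEproof}

\subsection{The Finite Improvement Property for Weighted Graphs}

Now give each undirected edge a non-negative real weight. Let a user's payoff on each color be a non-increasing function of the total weight of its edges to neighbors of that color.

\begin{theorem}\label{thm:weighted}
With two colors, this weighted game has the FIP.
\end{theorem}

\begin{IEEEproof}
In the proof of Theorem \ref{thm:main}, measure every set of edges by its total weight. Thus $d_i$ is the weight of all edges at $i$, and $k$ and $\ell$ are weights of its edges to blue neighbors. That proof never used that these numbers are integers.
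\end{IEEEproof}

This recovers Theorem 3 of \cite{Southwell}, which is stated there for continuous, strictly decreasing payoffs.

\subsection{The Length of an Improvement Path}

We return to unweighted graphs. Observation $(\ast)$ compares just two moves of one user, and needs only that both are made under the same payoff functions. This lets us treat a larger class of dynamics as well. We say that payoffs are \emph{revisable on red} if a red user may at any time replace its two payoff functions by any other non-increasing ones. The functions under which it turns blue stay in force until it has turned red again.

\begin{theorem}\label{thm:length}
Consider a two-color SCG with non-increasing payoffs on an unweighted undirected graph. An improvement path has at most $2M+N\le N^2$ moves if payoffs are fixed, and at most $4M+2N$ moves if they are revisable on red.
\end{theorem}

\begin{IEEEproof}
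It suffices to bound finite paths. We group each user's moves into pairs. For fixed payoffs, pair its first move with its second, its third with its fourth, and so on. For revisable payoffs, pair each move to blue with the same user's next move, if there is one. In both cases each pair has a net effect of at most $-1$ on the number of blue edges, by $(\ast)$. Also, an unpaired move to blue is the last move of its user.

Let $P$ be the number of pairs and $U$ the set of users with an unpaired move to blue. Let $B_0$ and $B_1$ be the initial and final numbers of blue edges. Since moves to red create no blue edges,
\[
B_1\le B_0-P+\sum_{i\in U}d_i .
\]
Let $M_U$ be the number of edges with at least one end in $U$. The sum counts each of these edges, and counts those with both ends in $U$ a second time. The latter are blue at the end, so the sum is at most $M_U+B_1$. Hence
\[
P\le B_0+M_U .
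\]

For fixed payoffs, a user in $U$ makes an odd number of moves and ends blue, so it starts red. No edge is then counted by both $B_0$ and $M_U$, which gives $P\le M$. Each user has at most one unpaired move, so there are at most $2M+N$ moves. This is at most $N^2$ because $2M\le N(N-1)$.

For revisable payoffs we have $P\le 2M$. Only a user's first and last moves can be unpaired, so there are at most $4M+2N$ moves.
\end{IEEEproof}

With revisable payoffs a state can recur, although every path is finite.

\begin{example}\label{ex:recur}
Take two adjacent red users, each receiving payoff $1$ on red regardless of the other. Let $g_b^1(1)=2$, $g_b^1(2)=0$ and $g_b^2(1)=g_b^2(2)=2$. User 1 turns blue, user 2 turns blue, and user 1 turns red. User 1 now adopts the payoff functions of user 2 and turns blue again. The all-blue state has occurred twice, so no function of the state alone decreases at every move.
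\end{example}

\section{Discussion}\label{sec-discussion}

We first compare our proof with that of \cite{Ahmad}. If a user turns blue with $k$ blue neighbors and turns red with $\ell$, then $\ell-k=|\mathcal{SS}|-|\mathcal{OO}|$. Thus $(\ast)$ has the same content as Lemma 1 of \cite{Ahmad}. What matters is to read $\ell-k$ as a net loss of blue edges. These losses visibly sum to zero around a loop, so the four classes of neighbors, Lemma 2 and its parity analysis all become unnecessary.

The potential method is already short, and it rests on the same two facts as our proof: preferences are monotone, and a move changes the number of blue edges by the mover's number of blue neighbors. Its thresholds serve to make a single quantity fall at every move. The FIP, however, only requires that there be no loops, and around a loop the threshold terms cancel. Our proof goes directly from the two facts to the conclusion. It omits the construction of thresholds, the definition of the potential and the two sign checks, and uses instead that a user who returns to its color has moved equally often in each direction. Having no fixed thresholds is also what lets the count reach the dynamics of Example \ref{ex:recur}. The potential remains useful when an explicit measure of progress at each move is wanted.

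Each hypothesis has a clear role. The graph must be undirected so that the neighbors affecting a mover correspond exactly to the edges its move affects. Monotonicity gives the two weak inequalities in the proof of Theorem \ref{thm:main}. Having two colors ensures that fewer blue neighbors means more red ones. The FIP can fail for directed graphs \cite{Southwell}, for non-monotonic payoffs \cite{Ahmad}, and for three colors \cite{Milchtaich,Ahmad}.

\section{Conclusion}\label{sec-conclusion}

We have proved the FIP for two-resource spatial congestion games on undirected graphs, with arbitrary non-increasing user-specific payoffs, by counting the blue edges that moves create and destroy. The count carries over to symmetric non-negative weights, and on unweighted graphs it gives a bound on the number of moves that is linear in the size of the graph.

\end{document}
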